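# Approximation schemes for the min-max (regret) versions of min s-t cut in graphs with an excluded minor

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a constant number $k\ge 2$ of scenarios, the min-max and min-max regret versions of min $s$-$t$ cut are strongly *NP*-hard, and summing the scenarios only guarantees a ratio of $k$. We prove that, for constant $k$, both versions admit a deterministic polynomial-time approximation scheme on every class of directed or undirected graphs that excludes a fixed minor. The same algorithm approximates the Pareto set, and it extends the bicriteria approximation scheme for planar bisection to all these classes. Unless *FPT* = *W*[1], there is no fully polynomial scheme, even for two scenarios and graphs that become planar when two vertices are deleted. Combined with a known hardness result, our scheme gives a dichotomy under the Small-Set Expansion Hypothesis and $P\ne NP$: a minor-closed class admits an approximation scheme if and only if it is not the class of all graphs.

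**Keywords:** min-max, min-max regret, approximation scheme, min $s$-$t$ cut, graph minors, bisection.

## 1 Introduction

When the weights of an optimization problem are uncertain, a common model lists $k$ possible weight vectors, called *scenarios*. The min-max version asks for a solution whose largest value over the scenarios is minimum. The min-max regret version first subtracts from each value the optimum of its scenario. If the original problem is polynomial, then solving it for the sum of the scenarios gives a $k$-approximation for both versions [15].

Cut problems react to this model in two different ways. For constant $k$, the min-max and min-max regret versions of global min cut are polynomial [6, 3], and recent work treats several objectives in hypergraphs [9]. For min $s$-$t$ cut, both versions are strongly *NP*-hard with two scenarios [17, 6, 3]. Aissi, Bazgan and Vanderpooten [3] noted that a polynomial-time approximation scheme (PTAS) is therefore the most one can expect. They asked whether the ratio $k$ can be improved, especially for min $s$-$t$ cut.

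The methods known to give approximation schemes for such problems need bounded treewidth or an embedding in a surface. If the whole graph, terminals included, is planar, then minimal cuts are cycles of the dual and dynamic programming applies, as in the work of Phillips [18]. This breaks down when $s$ and $t$ may be joined to arbitrary vertices of a planar graph, because the problem then expresses bisection. Fox, Klein and Mozes [11] gave a bicriteria scheme for planar bisection, again using duality. We know of no scheme for general excluded minors. The regret version adds a difficulty, since the optimal regret can be arbitrarily small compared with the values of the cuts. Finally, some restriction on $k$ is needed. For unbounded $k$, neither version is approximable within $\log^{1-\varepsilon}k$ on series-parallel graphs, unless *NP* has quasi-polynomial algorithms [13].

We show that, for constant $k$, both versions have a deterministic PTAS on every class that excludes a fixed minor. The graphs may be directed and the nonnegative weights are arbitrary. We also show that the scheme cannot be made fully polynomial unless *FPT* = *W*[1]. A theorem of Raghavendra, Steurer and Tulsiani [20] rules out a PTAS on general graphs under the Small-Set Expansion Hypothesis (SSEH) and $P\neq NP$. Under these assumptions, the existence of a PTAS is thus settled for every minor-closed class.

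The proof uses neither embeddings nor the graph minor structure theorem. We compute polynomially many separators, each consisting of a constant number of directed paths, a light set of arcs, and a set of shared vertices. For one of them, an optimal cut crosses the paths a constant number of times and has little weight in each remaining piece. We then guess the cut on the paths and combine the pieces by linear programming.

Several ingredients come from earlier work. Growing a clique minor until a separator appears goes back to Andreae [5] and to Alon, Seymour and Thomas [4]; see also [1, 2] for decompositions along shortest paths. Slicing by distance follows [8, 14], and counting changes of direction follows Thorup [21]. Packing subgraphs so that an unknown cut crosses one of them rarely is Karger's idea [12]. We also use multiplicative weights [7] and pessimistic estimators [19]. The main new steps are the separator of Lemma 2 and its application to an unknown cut in Lemma 5.

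Section 2 gives the definitions. Section 3 presents the approximation schemes, and Section 4 the negative results. Section 5 summarizes the results and lists open questions.

## 2 Preliminaries

Let $D=(V,A)$ be a digraph with $n$ vertices and $m\ge1$ arcs, without loops or parallel arcs. The words *connected*, *component*, *adjacent* and *minor* refer to the underlying undirected graph. An undirected instance is represented by replacing each edge with two opposite arcs. Input numbers are rational and logarithms are in base 2. For a function $f$ and a set $Z$, we write $f(Z)=\sum_{z\in Z}f(z)$.

For $U\subseteq V$, let $out(U)$ be the set of arcs leaving $U$. An *$s$-$t$ cut* is a set $U$ with $s\in U$ and $t\notin U$. Scenario $i\in\{1,\dots,k\}$ is a nonnegative weight function $c^i$ on $A$. We put $val(U,i)=c^i(out(U))$ and denote by $val_i^*$ its minimum over all $s$-$t$ cuts.

DISCRETE MIN-MAX $s$-$t$ CUT
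**Input:** A digraph, two distinct vertices $s,t$, and $k$ scenarios.
**Output:** An $s$-$t$ cut $U$ minimizing $\max_i val(U,i)$.

DISCRETE MIN-MAX REGRET MIN $s$-$t$ CUT
**Input:** As above.
**Output:** An $s$-$t$ cut $U$ minimizing $\max_i\,(val(U,i)-val^*_i)$.

The negative results use two known hard problems.

GRID CSP
**Input:** A variable with domain $\{1,\dots,p\}$ for each vertex of the $\kappa\times\kappa$ grid, and a set of allowed pairs of values for each edge.
**Question:** Is there an assignment that gives an allowed pair on every edge?

This problem contains Grid Tiling, so it is *W*[1]-hard with parameter $\kappa$ [16, 10].

For the second problem, consider an undirected weighted graph whose weighted degrees sum to 1. Let $vol(U)$ be the sum of the degrees in $U$, and let $cut(U)$ be the weight of the edges leaving $U$. By [20], under SSEH there is a constant $c>0$ such that, for arbitrarily small $\eta>0$, it is *NP*-hard to distinguish the following cases:

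- (Yes) Some $U$ has $vol(U)=1/2$ and $cut(U)\le\eta$.
- (No) Every $U$ with $1/10<vol(U)<9/10$ has $cut(U)\ge c\sqrt\eta$.

## 3 Excluded minor case

All our positive results follow from one theorem.

**Theorem 1** *Let $h\ge3$ and $0<\varepsilon\le1$. There is a deterministic algorithm that takes a $K_h$-minor-free digraph with terminals $s,t$, $k$ scenarios and bounds $b_1,\dots,b_k\ge0$, and has the following guarantee. If some $s$-$t$ cut $U^*$ satisfies $val(U^*,i)\le b_i$ for all $i$, then it returns an $s$-$t$ cut $U$ with*
$$val(U,i)\le(1+\varepsilon)\,b_i\qquad(i=1,\dots,k).$$
*Its running time is $n^{O(N)}$ times a polynomial in the input size, where $N=O(h^3k^{12}\varepsilon^{-8}\log^2(2k/\varepsilon))$.*

We first construct separators for a known measure on the vertices (Section 3.1), and then for an unknown cut (Section 3.2). We deduce Theorem 1 and the scheme for the min-max version in Section 3.3, and treat regret in Section 3.4. Throughout, $D$ is $K_h$-minor-free.

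### 3.1 Splitting a known measure

A *split* of $D$ consists of

- a list $\mathcal P$ of directed paths, possibly overlapping or reduced to single vertices, whose vertex set is denoted by $X$;
- a set $F\subseteq A$;
- a partition of $V\setminus X$ into a *wall* $W$ and *cells* $V_1,\dots,V_g$, any of which may be empty,

subject to the following condition:
$$\text{every arc outside }F\text{ with its tail in }V_j\text{ has its head in }V_j\cup X.\tag{1}$$
Arcs leaving the wall are unrestricted. The wall and the cells are the *parts* of the split.

Merging cells preserves (1). So does replacing a cell $V_j$ by the cells of a split of $D[V_j]$, provided that the paths, arcs and wall of that split are added to $\mathcal P$, $F$ and $W$.

In this subsection we are given nonnegative arc weights $w$, nonnegative arc lengths $\ell$, and a nonnegative measure $\nu$ on $V$ with $\nu(V)>0$. We put $\omega=\sum_{e\in A}w(e)\ell(e)$. The *size* of a list $\mathcal P$, or of a split with this list, is $\sum_{P\in\mathcal P}(1+\ell(P))$.

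**Lemma 1** *Let $R\subseteq V$ be connected, let $z_1,\dots,z_p\in R$ with $1\le p\le h$, and let $\Delta\ge4$. In polynomial time one can compute a connected set $T\subseteq R$ containing $z_1,\dots,z_p$, a set $F$ of arcs of $D[R]$, and a nonempty set $I(v)$ of consecutive integers for each $v\in R$, such that:*

*(a) $I(y)\subseteq I(x)$ for every arc $(x,y)$ of $D[R]$ outside $F$;*

*(b) $w(F)\le4\omega/\Delta$ and $\nu(\{v\in R:|I(v)|>1\})\le4\nu(V)/\Delta$;*

*(c) for every integer $a$, the set $\{v\in T:a\in I(v)\}$ is covered by a list of directed paths of size at most $2h\Delta$, computable in polynomial time.*

**Proof:** Build an auxiliary digraph with two nodes $v^+,v^-$ for each $v\in R$. Join these two nodes in both directions by *switch arcs* of length 1. For each arc $e=(x,y)$ of $D[R]$, add the arcs $(x^+,y^+)$ and $(y^-,x^-)$, both of length $\ell(e)$.

Let $f^\pm(v)$ be the distance from $z_1^+$ to $v^\pm$. It is finite because $R$ is connected. For every vertex $v$ and every arc $e=(x,y)$ of $D[R]$,
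$$|f^+(v)-f^-(v)|\le1,\qquad f^+(y)\le f^+(x)+\ell(e),\qquad f^-(x)\le f^-(y)+\ell(e).\tag{2}$$
Choose a shortest path $Q_j$ from $z_1^+$ to each $z_j^+$. Let $T$ be the set of vertices having a copy on one of these paths. This set is connected.

For $\rho\in[0,\Delta)$, put
$$lo(v)=\left\lfloor\frac{f^-(v)-1+\rho}{\Delta}\right\rfloor,\qquad hi(v)=\left\lfloor\frac{f^+(v)+\rho}{\Delta}\right\rfloor,\qquad I(v)=\{lo(v),\dots,hi(v)\}.$$
By (2), $I(v)$ is nonempty. Let $F$ consist of the arcs $(x,y)$ of $D[R]$ with $hi(y)>hi(x)$ or $lo(y)<lo(x)$. Then (a) holds.

Take $\rho$ uniformly at random. By (2), an arc $e$ lies in $F$ with probability at most $2\ell(e)/\Delta$, and $|I(v)|>1$ with probability at most $2/\Delta$. Hence some $\rho$ satisfies
$$\frac{w(F)}{\omega}+\frac{\nu(\{v\in R:|I(v)|>1\})}{\nu(V)}\le\frac4\Delta .$$
(If $\omega=0$, then $w(F)=0$ for every $\rho$ and we omit the first term.) The sets $I(v)$ change at no more than $2n$ values of $\rho$, so such a $\rho$ can be found by enumeration. This gives (b).

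If $a\in I(v)$, then both $f^+(v)$ and $f^-(v)$ lie in the interval $[a\Delta-\rho-1,\ (a+1)\Delta-\rho+2]$. The nodes of $Q_j$ whose distance from $z_1^+$ lies in this interval form a subpath of length at most $\Delta+3$. Delete its switch arcs. Each remaining piece is a copy of a directed path of $D$, traversed forwards or backwards. Since switch arcs have length 1, these directed paths have total size at most $\Delta+4\le2\Delta$. Taking all $j$ together gives (c). $\square$

The next lemma is the only place where the excluded minor is used.

**Lemma 2** *For $\Delta\ge4$, one can compute in polynomial time a split of size at most $2h^2\Delta$ with*
$$w(F)\le\frac{4h\omega}{\Delta},\qquad\nu(W)\le\frac{4h\,\nu(V)}{\Delta},\qquad\nu(V_j)\le\frac{\nu(V)}2\ \text{ for every cell }V_j.$$

**Proof:** Call a set *heavy* if its measure exceeds $\nu(V)/2$. If no component of $D$ is heavy, take the components as cells and leave $\mathcal P$, $F$ and $W$ empty.

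Otherwise, we maintain a set $R$ and a collection of *records* indexed by $j\in J$. Record $j$ consists of a connected set $R_j$, an output $(T_j,F_j,I_j)$ of Lemma 1 for $R_j$, and an integer $a_j$. The invariants are:

1. The sets $R$ and $T_j$ $(j\in J)$ are connected, pairwise disjoint and pairwise adjacent. Every vertex outside $R$ that is adjacent to $R$ lies in some $T_j$.
2. $R\cup T_j\subseteq R_j$ for all $j\in J$.
3. The set $C=\{v\in R: I_j(v)=\{a_j\}\text{ for all }j\in J\}$ is heavy.

Initially $R$ is the heavy component and $J=\emptyset$. Invariant 1 exhibits a $K_{|J|+1}$ minor, so $|J|\le h-2$ at all times.

In one step, we apply Lemma 1 to $R_0=R$. For each $j\in J$ we prescribe a vertex of $R$ adjacent to $T_j$; if $J=\emptyset$, we prescribe any one vertex. Let $(T_0,F_0,I_0)$ be the output, and put
$$C_a=\{v\in C:I_0(v)=\{a\}\}.$$

Suppose that $C_{a_0}\cap R'$ is heavy for some integer $a_0$ and some component $R'$ of $D[R\setminus T_0]$. We then add the new record under a fresh nonzero index, replace $R$ by $R'$, and discard the records whose set $T_j$ is not adjacent to $R'$. The set $T_0$ is adjacent to every earlier $T_j$ by construction, and to $R'$ because $R$ was connected. Discarding records can only enlarge $C$. Thus the invariants are preserved. Since $R$ shrinks, this case occurs at most $n$ times.

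We therefore reach a step at which no set $C_a\cap R'$ is heavy. At most one set $C_a$ is heavy. Let $a_0$ be its index if it exists, and any integer otherwise. For each $j\in J\cup\{0\}$, put into $\mathcal P$ the paths given by Lemma 1(c) for $T_j$ and $a_j$, and put $F_j$ into $F$. The bounds on the size and on $w(F)$ follow.

Define
$$C^+=\{v\in R:a_j\in I_j(v)\text{ for all }j\in J\}\supseteq C.$$
The cells are the following disjoint sets, with the vertices of $X$ removed:

- the set $V\setminus C^+$;
- the nonempty sets $C_a$ with $a\ne a_0$;
- the sets $C_{a_0}\cap R'$, where $R'$ is a component of $D[R\setminus T_0]$.

The first set is not heavy because it is disjoint from $C$. The others are not heavy by the choice of $a_0$ and of the step.

The wall consists of the remaining vertices of $V\setminus X$. Since $C_{a_0}\cap T_0\subseteq X$, every wall vertex $v$ lies in $R$ and has $|I_j(v)|>1$ for some $j\in J\cup\{0\}$. Lemma 1(b) gives the bound on $\nu(W)$.

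It remains to check (1). Let $(x,y)\notin F$ be an arc with $x,y\notin X$.

*If $y\in C^+$, then $x\in C^+$.* Suppose that $x\notin R$. Then $x\in T_j$ for some $j\in J$, and the arc lies in $D[R_j]$. Hence $a_j\in I_j(y)\subseteq I_j(x)$, which puts $x$ in $X$, a contradiction. So $x\in R$, and $a_j\in I_j(y)\subseteq I_j(x)$ for every $j\in J$. This proves (1) for the first cell.

*If $x\in C_a$, then $y\in C_a$.* Suppose that $y\notin R$. Then $y\in T_j$ for some $j\in J$, and $\emptyset\ne I_j(y)\subseteq I_j(x)=\{a_j\}$. This puts $y$ in $X$, a contradiction. So $y\in R$, and $I_j(y)=I_j(x)$ for every $j\in J\cup\{0\}$. If moreover $a=a_0$, then neither $x$ nor $y$ lies in $T_0$, so they belong to the same component $R'$. This proves (1) for the other cells. $\square$

Fix an integer $d\ge1$, and put
$$\delta=2^{-d},\qquad N=8h^3d^2/\delta^2.$$
Call a split *admissible* if it has at most $N$ paths, has at most $2/\delta$ cells, and satisfies $w(F)\le\delta$.

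**Lemma 3** *If $\nu(V)=1$ and $\omega\le1$, then one can compute in polynomial time an admissible split of size at most $N$ in which every part has $\nu$-measure at most $\delta$.*

**Proof:** Let $\Delta=4hd/\delta$ and start with the single cell $V$. In each of $d$ rounds, apply Lemma 2 to the digraph induced by every cell of measure greater than $\delta$. At the end, every cell has measure at most $2^{-d}=\delta$.

The cells treated in one round are disjoint. Hence a round adds at most $4h/\Delta=\delta/d$ to each of $w(F)$ and $\nu(W)$. There are at most $d/\delta$ applications of Lemma 2, so the size is at most $(d/\delta)\,2h^2\Delta=N$.

Finally, merge two cells as long as both have measure at most $\delta/2$. At most $2/\delta$ cells remain. $\square$

### 3.2 Splitting an unknown cut

We would like to apply Lemma 3 with $\ell$ equal to the indicator of an optimal cut, and with $\nu$ describing where the weight of this cut lies. Both are unknown. Lemma 4 removes the need to know $\ell$, and Lemma 5 the need to know $\nu$. In this subsection we assume that $w(e)\ge1/(2m)$ for all arcs $e$.

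The *load* of an arc in a split is the number of paths of $\mathcal P$ that contain it.

**Lemma 4** *Given a probability measure $\nu$ on $V$, one can compute in polynomial time a list $\mathcal L(\nu)$ of admissible splits, all of whose parts have $\nu$-measure at most $\delta$, such that every arc $e$ has average load at most $2Nw(e)$ over the list.*

**Proof:** Let $M=2mN$ and $L=\lceil4m\log(2m)\rceil$. Start with $y(e)=1$ for every arc, and repeat the following step $L$ times. Set
$$\ell(e)=\frac{y(e)}{w(e)\,y(A)},$$
so that $\omega=1$. Append the split given by Lemma 3 to the list. Then multiply each $y(e)$ by $1+load(e)/(Mw(e))$.

Since $\sum_e\ell(e)\,load(e)\le N$, a step multiplies $y(A)$ by at most $1+N/M$. Also $load(e)/(Mw(e))\le1$, and $1+x\ge2^x$ on $[0,1]$. If $\Lambda(e)$ denotes the total load of $e$, then the final values satisfy
$$\frac{\Lambda(e)}{Mw(e)}\le\log y(e)\le\log y(A)\le\log m+\frac{3LN}{2M}.$$
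Thus $\Lambda(e)/L\le(N/2+3N/2)\,w(e)$. All numbers computed have polynomial length. $\square$

**Lemma 5** *One can compute a family $\mathcal F$ of $n^{O(d/\delta)}$ admissible splits, in polynomial time per split, with the following property. For every probability measure $\mu$ on $V$ and every $B\subseteq A$ with $w(B)\le1$, some split in $\mathcal F$ satisfies*
$$\sum_{P\in\mathcal P}|P\cap B|\le4N\qquad\text{and}\qquad\mu(Z)\le4\sqrt\delta\ \text{ for every part }Z.$$

**Proof:** For a split $\Sigma$ and $(u,v)\in V^2$, let $E_\Sigma(u,v)$ be 1 if $u$ and $v$ lie in a common part of $\Sigma$, and 0 otherwise.

We explore a search tree of depth $\tau=\lceil6\log n/\delta\rceil$. A node carries a number $\alpha(v)$ for each vertex and a number $\beta(u,v)$ for each ordered pair. At the root, all these numbers equal 1. At a node of depth less than $\tau$, we proceed as follows.

1. Compute $\mathcal L(\nu)$ for $\nu=\alpha/\alpha(V)$, and add all its splits to $\mathcal F$. Let $\bar E$ be the average of $E_\Sigma$ over this list.
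2. Choose one split $\Sigma$ of the list for which the numbers
$$\beta'(u,v)=\beta(u,v)\,\frac{1-E_\Sigma(u,v)/2}{1-\bar E(u,v)/2}$$
satisfy $\beta'(V^2)\le\beta(V^2)$. It exists because the average of $\beta'$ over the list is $\beta$.
3. For each part $Z$ of $\Sigma$, create a child. In this child, $\beta$ is replaced by $\beta'$ and $\alpha$ is doubled on $Z$.

A node has at most $2/\delta+1$ children, so the tree has $n^{O(d/\delta)}$ nodes.

Now fix $\mu$ and $B$. Follow the branch that always takes a part of largest $\mu$-measure. Let $\mathcal L_r,\bar E_r,\Sigma_r,Z_r$ be the objects met at step $r=1,\dots,\tau$.

Each step multiplies $\alpha(V)$ by $1+\nu(Z_r)\le1+\delta$. At the leaf, $\log\alpha(v)$ is the number of sets $Z_r$ that contain $v$. Therefore
$$\sum_r\mu(Z_r)=\sum_v\mu(v)\log\alpha(v)\le\log\alpha(V)\le\log n+\tfrac32\tau\delta.\tag{3}$$

At the leaf we also have $\beta(u,v)\le n^2$. Note that $1-E_\Sigma/2=2^{-E_\Sigma}$, and that $-\log(1-x/2)\ge x/2$ on $[0,1]$. Taking logarithms gives, for every pair $(u,v)$,
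$$\tfrac12\sum_r\bar E_r(u,v)\le\sum_rE_{\Sigma_r}(u,v)+2\log n.\tag{4}$$

Put
$$q(\Sigma)=\sum_{Z\text{ part of }\Sigma}\mu(Z)^2=\sum_{u,v}\mu(u)\mu(v)E_\Sigma(u,v),$$
and let $\bar q_r$ be the average of $q$ over $\mathcal L_r$. By the choice of $Z_r$, we have $q(\Sigma_r)\le\mu(Z_r)$. Multiply (4) by $\mu(u)\mu(v)$, sum over all pairs, and apply (3). We obtain
$$\tfrac12\sum_r\bar q_r\le3\log n+\tfrac32\tau\delta\le2\tau\delta.$$

Hence $\bar q_r\le4\delta$ for some $r$. At most a quarter of the splits of $\mathcal L_r$ then have $q(\Sigma)>16\delta$. By Lemma 4, the average of $\sum_P|P\cap B|$ over $\mathcal L_r$ is at most $2N$, so this sum exceeds $4N$ for at most half of the splits. Any remaining split has both required properties. $\square$

### 3.3 Min-max version

We first normalize the instance of Theorem 1 so that all bounds equal 1. If $b_i>0$, divide $c^i$ by $b_i$. If $b_i=0$, replace each positive weight of $c^i$ by 3; a cut of new value at most $1+\varepsilon$ then has original value 0. Define
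$$w(e)=\frac1{2k}\sum_{i=1}^kc^i(e)+\frac1{2m}.$$
Then $w\ge1/(2m)$ and $c^i\le2k\,w$ for all $i$.

Suppose that $U^*$ satisfies all the bounds, and put $B=out(U^*)$. Then $w(B)\le1$. Give half of the weight $w(e)$ of each arc $e\in B$ to each of its ends, and add mass arbitrarily to obtain a probability measure $\mu$. For every $Z\subseteq V$,
$$w(\{e\in B:e\text{ has an end in }Z\})\le2\mu(Z).\tag{5}$$
The algorithm does not know $U^*$, $B$ or $\mu$.

**Lemma 6** *Given a split with cells $V_1,\dots,V_g$, $g\ge1$, and a set $Y\subseteq X$ with $t\notin Y$ and $s\notin X\setminus Y$, one can compute in polynomial time an $s$-$t$ cut $U$ with the following property. If $Y=U^*\cap X$, then for all $i$,*
$$val(U,i)\le1+2k\,w(F)+4kg\,\mu(W)+4k^2\Big(\mu(W)+\max_j\mu(V_j)\Big).$$

**Proof:** Let $D_j$ be the digraph $D[X\cup W\cup V_j]$ without the arcs that have both ends in $X$. A *local cut* of $D_j$ is a set $U_j$ of its vertices such that $U_j\cap X=Y$, $t\notin U_j$, and $s\in U_j$ whenever $s$ is a vertex of $D_j$. We write $out_j(U_j)$ for the arcs of $D_j$ leaving $U_j$. Let $B_0$ be the set of arcs from $Y$ to $X\setminus Y$.

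*Combining local cuts.* Local cuts $U_1,\dots,U_g$ define the $s$-$t$ cut
$$U=Y\ \cup\ \Big(W\cap\bigcap_jU_j\Big)\ \cup\ \bigcup_j(V_j\cap U_j).$$
We claim that
$$out(U)\subseteq F\cup B_0\cup\bigcup_jout_j(U_j).\tag{6}$$
Let $(x,y)\in out(U)\setminus(F\cup B_0)$. Every vertex of $U$ that belongs to $D_j$ lies in $U_j$. It is therefore enough to find $j$ such that the arc belongs to $D_j$ and $y\notin U_j$.

- If $y\in V_j$, then $y\notin U_j$, and $x\in X\cup W\cup V_j$ by (1).
- If $y\in W$, then $y\notin U_j$ for some $j$, and $x\in X\cup W$ by (1).
- If $y\in X$, then $y\notin Y$ and $x\notin X$, so any $j$ with $x\in W\cup V_j$ will do.

This proves (6).

*Choosing local cuts.* Consider variables $\varphi_j(v)\in[0,1]$ for the vertices $v$ of each $D_j$. Fix them to 1 on $Y\cup\{s\}$ and to 0 on $(X\setminus Y)\cup\{t\}$. By linear programming, minimize $z$ subject to
$$c^i(B_0)+\sum_j\ \sum_{(x,y)\text{ arc of }D_j}c^i(x,y)\max\{0,\varphi_j(x)-\varphi_j(y)\}\le z\qquad(i=1,\dots,k).$$
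Take an optimal solution. For $\theta\in[0,1)$, the set $\{v:\varphi_j(v)>\theta\}$ is a local cut, and there are at most $n+1$ such sets for each $j$. For uniform $\theta$, an arc $(x,y)$ leaves this set with probability $\max\{0,\varphi_j(x)-\varphi_j(y)\}$. Hence the following system, in which $S$ ranges over these sets, is feasible:
$$\lambda_{j,S}\ge0,\qquad\sum_S\lambda_{j,S}=1\ \ (j=1,\dots,g),\qquad c^i(B_0)+\sum_{j,S}\lambda_{j,S}\,c^i(out_j(S))\le z\ \ (i=1,\dots,k).$$

Compute a vertex of this polytope. It has at most $g+k$ positive coordinates, so at most $k$ indices $j$ have more than one positive coordinate. For each of these indices, let $U_j$ be a local cut of minimum $w$-weight, found by an ordinary min cut computation. For every other index, let $U_j$ be the set $S$ with $\lambda_{j,S}=1$.

*Bounding the values.* Assume that $Y=U^*\cap X$. The restrictions of $U^*$ to the digraphs $D_j$ are local cuts. An arc belongs to more than one $D_j$ only if it has an end in $W$. By (5), these restrictions show that
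$$z\le1+g\cdot2k\cdot2\mu(W).$$
By (5) again, they show that each $D_j$ has a local cut of $w$-weight at most $2(\mu(W)+\mu(V_j))$. With (6) and $c^i\le2kw$, we get
$$val(U,i)\le z+2k\,w(F)+k\cdot2k\cdot2\Big(\mu(W)+\max_j\mu(V_j)\Big).\qquad\square$$

**Proof of Theorem 1:** Let $g=\lceil8k^2/\varepsilon\rceil$. Let $\delta=2^{-d}$ be the largest power of $1/2$ not exceeding $(\varepsilon/(48kg))^2$, and put $\sigma=4\sqrt\delta$. Then $1/\delta=O(k^6/\varepsilon^4)$, so $N$ has the stated order.

Compute the family $\mathcal F$ of Lemma 5. For each split in $\mathcal F$, enumerate

- all ways of merging its cells into $g$ possibly empty cells;
- all sets $Y$ with $t\notin Y$ and $s\notin X\setminus Y$ that are unions of at most $5N$ subpaths of paths of $\mathcal P$.

Apply Lemma 6 to every combination, and return the cut with the smallest value of $\max_i val(U,i)$. For each split there are at most $g^{2/\delta}$ mergers and at most $2^{6N}n^{10N}$ sets $Y$. This gives the running time.

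To prove correctness, consider the split that Lemma 5 provides for $\mu$ and $B$. On a directed path $P$, every maximal run of vertices of $U^*$ is followed by an arc of $B$, unless it ends the path. Thus $U^*\cap X$ is a union of at most $\sum_P(1+|P\cap B|)\le5N$ subpaths, and it is one of the enumerated sets $Y$.

Every part of this split has $\mu$-measure at most $\sigma$. Assign the cells one at a time to the currently lightest of $g$ groups. Each group then has measure at most $1/g+\sigma$. For this merger and $Y=U^*\cap X$, Lemma 6 gives
$$val(U,i)\le1+2k\delta+4kg\sigma+\frac{4k^2}g+8k^2\sigma\le1+\frac\varepsilon2+6kg\sigma\le1+\varepsilon.$$
Here we used $\delta\le\sigma$, $2k+8k^2\le2kg$ and $\sigma\le\varepsilon/(12kg)$. $\square$

**Theorem 2** *For constant $h$ and $k$,* DISCRETE MIN-MAX $s$-$t$ CUT *has a deterministic PTAS on $K_h$-minor-free digraphs. Moreover, for every fixed $\varepsilon>0$, one can compute in polynomial time a $(1+\varepsilon)$-approximate Pareto set, that is, a list containing, for every $s$-$t$ cut $U^*$, an $s$-$t$ cut $U$ with $val(U,i)\le(1+\varepsilon)\,val(U^*,i)$ for all $i$.*

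**Proof:** We may assume that $\varepsilon\le1$. A nonzero cut value under scenario $i$ lies between the least positive weight of $c^i$ and $c^i(A)$. Let $b_i$ range over 0 and a geometric sequence of ratio $1+\varepsilon/3$ covering this interval. There are polynomially many vectors $(b_1,\dots,b_k)$. Apply Theorem 1 to each of them with accuracy $\varepsilon/3$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, the returned cuts form the required list. Its best member is a $(1+\varepsilon)$-approximation for the min-max version. $\square$

The following consequence was proved for planar graphs in [11].

**Corollary 1** *Fix $h$ and $\varepsilon>0$. Let $G=(V,E)$ be a $K_h$-minor-free graph with nonnegative edge costs and nonnegative vertex weights $a$. Suppose that $V$ can be partitioned into two sets of equal weight, and let $opt$ be the least cost of such a bisection. In polynomial time one can find a partition into two sets, each of weight at most $(1+\varepsilon)a(V)/2$, whose cost is at most $(1+\varepsilon)\,opt$.*

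**Proof:** Add two vertices $s,t$ and the arcs $(s,v)$ and $(v,t)$ for all $v\in V$. The new graph is $K_{h+2}$-minor-free. Scenario 1 carries the edge costs, scenario 2 gives weight $a(v)$ to each arc $(v,t)$, and scenario 3 gives weight $a(v)$ to each arc $(s,v)$. All other weights are 0.

The three values of the cut $\{s\}\cup U$ are the cost of $(U,V\setminus U)$, $a(U)$ and $a(V\setminus U)$. In the list of Theorem 2, take the cheapest cut that satisfies both weight conditions. $\square$

### 3.4 Min-max regret version

Regrets are cut values in residual networks. These networks are directed even when the input is not, which is why we proved Theorem 1 for digraphs.

**Theorem 3** *For constant $h$ and $k$,* DISCRETE MIN-MAX REGRET MIN $s$-$t$ CUT *has a deterministic PTAS on $K_h$-minor-free digraphs.*

**Proof:** Add every missing reverse arc, with weight 0 under all scenarios. The underlying graph does not change. Let $f^i$ be a maximum $s$-$t$ flow for the capacities $c^i$, and define
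$$\tilde c^{\,i}(x,y)=c^i(x,y)-f^i(x,y)+f^i(y,x)\ge0.$$
The net flow across any $s$-$t$ cut $U$ equals $val^*_i$. Therefore
$$\tilde c^{\,i}(out(U))=val(U,i)-val^*_i .$$
It remains to apply Theorem 2 to the scenarios $\tilde c^{\,1},\dots,\tilde c^{\,k}$. $\square$

## 4 Negative results

We show that the schemes cannot be made fully polynomial (Section 4.1) and that they do not extend to all graphs (Section 4.2), each under a complexity assumption.

### 4.1 Fully polynomial schemes

A graph is *2-apex* if it can be made planar by deleting at most two vertices. Such a graph is $K_7$-minor-free.

**Theorem 4** *Unless FPT = W[1], neither* DISCRETE MIN-MAX $s$-$t$ CUT *nor* DISCRETE MIN-MAX REGRET MIN $s$-$t$ CUT *has a pseudo-polynomial algorithm or a fully polynomial-time approximation scheme (FPTAS), even for two scenarios and undirected 2-apex graphs.*

**Proof:** Consider an instance of GRID CSP with $\kappa,p\ge2$. We construct a planar digraph $H$, with one gadget for each vertex and each edge of the grid. Some vertices of each gadget are called *selectors*. They all have in-degree 0.

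*Vertex gadgets.* Take a $p\times p$ grid with vertices $(i,j)$, and orient each edge towards the end with larger $|i-j|$. The selectors are the diagonal vertices. Selector $(a,a)$ stands for the value $a$, and it reaches exactly the vertices with $i\le a\le j$ or $j\le a\le i$.

Call the corners $(1,p)$ and $(p,1)$ the *poles*. Each of the four sides has one pole as an end, and we number its vertices starting from this pole. Selector $(a,a)$ reaches exactly the first $\pi(a)$ vertices of a side, where $\pi(a)=a$ on two sides and $\pi(a)=p+1-a$ on the other two.

Colour the unit squares of the plane like a chessboard. Draw each vertex gadget as a small square around its grid vertex, with its sides facing the four grid directions and its poles in black squares.

*Edge gadgets.* For a grid edge $uv$, let $\pi_u$ and $\pi_v$ be the functions of the two sides that face each other along $uv$. Take a $p\times p$ grid with all edges oriented towards the corner $(1,1)$. For each allowed pair $(a,b)$, add a selector with a single arc to the vertex $(\pi_u(a),\pi_v(b))$. Counting from $(1,1)$, this selector reaches exactly the first $\pi_u(a)$ vertices of the first column and the first $\pi_v(b)$ vertices of the first row.

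*Ports.* Join the first column to the facing side of the gadget of $u$ through a *port* of $p$ new vertices. The $i$th port vertex receives one arc from the $i$th vertex of the column and one from the $i$th vertex of the side. It has no outgoing arc. Join the first row to the gadget of $v$ in the same way.

The edge $uv$ borders exactly one black square, and both facing sides are numbered starting from this square. Draw the edge gadget between them as a diamond, with $(1,1)$ pointing to the black square, the first column towards $u$ and the first row towards $v$. The connections through each port then run in parallel. The selectors of the edge gadget are pendant vertices, so $H$ is planar.

*A single equation.* Number the gadgets $0,\dots,q-1$, where $q\le3\kappa^2$. For $U\subseteq V(H)$, let $x_\gamma$ be the number of selectors of gadget $\gamma$ in $U$, and let $y$ be the number of port vertices in $U$. Let $r(z)$ be the number of port vertices reachable from a selector $z$. Consider the equations
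$$\sum_\gamma x_\gamma=q,\qquad\sum_\gamma(q+1)^\gamma x_\gamma=\sum_\gamma(q+1)^\gamma,\qquad2y-\sum_{\text{selectors }z\in U}r(z)=0.\tag{7}$$
We claim that the GRID CSP instance is satisfiable if and only if some $U$ with $out_H(U)=\emptyset$ satisfies (7).

$\Rightarrow$ In each gadget, choose the selector given by a satisfying assignment. Let $U$ be the set of vertices reachable from the chosen selectors. It contains no other selector. At each port, the two incident gadgets reach the same port vertices. Hence (7) holds.

$\Leftarrow$ The first equation gives $0\le x_\gamma\le q$. By uniqueness of expansions in base $q+1$, the second gives $x_\gamma=1$ for all $\gamma$. Suppose that, at some port, the two chosen selectors reach $\xi$ and $\xi'$ vertices. Since no arc leaves $U$, the set $U$ contains at least $\max\{\xi,\xi'\}$ vertices of this port. The port thus contributes at least $|\xi-\xi'|$ to the left side of the third equation. It follows that $\xi=\xi'$ at every port. The functions $\pi$ are injective, so the chosen selectors describe a satisfying assignment. This proves the claim.

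The equations (7) are linear in the indicator vector of $U$, with integer coefficients. Let $Q$ be one more than the sum of the absolute values of all their coefficients and right-hand sides. Adding them with multipliers $1,Q,Q^2$ gives an equivalent single equation $\psi(U)=b$. The integers $\psi(v)$ and $b$ have absolute value at most $f(\kappa)p^{O(1)}$, for a computable function $f$.

*The cut instance.* Forget the orientation of $H$ and add two vertices $s,t$. Starting from zero, add weights as follows, creating edges at $s$ and $t$ when needed.

- For each arc $(u,v)$ of $H$, add 1 under both scenarios to the three edges of the path $s,v,u,t$. The cut $\{s\}\cup U$ contains all three edges if $(u,v)$ leaves $U$, and exactly one otherwise.
- If $\psi(v)\ge0$, add $\psi(v)$ to $vt$ under scenario 1 and to $sv$ under scenario 2.
- If $\psi(v)<0$, add $|\psi(v)|$ to $sv$ under scenario 1 and to $vt$ under scenario 2.

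The two values of the cut $\{s\}\cup U$ are
$$L_1+\psi(U)+2|out_H(U)|\qquad\text{and}\qquad L_2-\psi(U)+2|out_H(U)|,$$
where $L_1$ and $L_2$ do not depend on $U$. By giving an edge $st$ a suitable weight under one scenario, we may assume that $L_1+b=L_2-b$. Call this number $L$. The larger of the two values is then
$$L+|\psi(U)-b|+2|out_H(U)|.$$

Thus the optimum is $L$ if the GRID CSP instance is satisfiable, and at least $L+1$ otherwise. The graph is 2-apex, and $L$ and all weights are at most $f'(\kappa)p^{O(1)}$ for a computable $f'$. A pseudo-polynomial algorithm, or an FPTAS with $\varepsilon=1/(L+1)$, would therefore make GRID CSP fixed-parameter tractable.

For the regret version, we use the device of [3, Th. 2]. Add new terminals $s'$ and $t'$, an edge $s's$ with weights $(0,L+1)$, and an edge $tt'$ with weights $(L+1,0)$. Both scenario optima become 0, so regrets equal values. A cut whose values are at most $L$ contains neither new edge. The graph is still 2-apex, and the same conclusion follows. $\square$

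### 4.2 General graphs

The negative half of the next statement is a direct consequence of [20].

**Theorem 5** *Assume SSEH and $P\ne NP$. Let $k\ge2$ be constant, and let $\mathcal G$ be a minor-closed class of graphs. Then* DISCRETE MIN-MAX $s$-$t$ CUT *with $k$ scenarios has a PTAS on $\mathcal G$ if and only if $\mathcal G$ is not the class of all graphs. The same holds for* DISCRETE MIN-MAX REGRET MIN $s$-$t$ CUT.

**Proof:** A minor-closed class that misses some graph excludes some $K_h$, so Theorems 2 and 3 apply to it.

For the class of all graphs, take an instance of the gap problem of Section 2. Add $s$ and $t$, joined to all vertices. Under both scenarios, divide the original edge weights by $10\eta$. Give each edge $vt$ the weights $(vol(\{v\}),0)$ and each edge $sv$ the weights $(0,vol(\{v\}))$. The larger value of the cut $\{s\}\cup U$ is
$$\max\{vol(U),1-vol(U)\}+\frac{cut(U)}{10\eta}.$$
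The optimum is at most $3/5$ in the Yes case. For small enough $\eta$, it is at least $9/10$ in the No case. Both scenario optima are 0, so the same gap holds for regret. Repeating a scenario covers every $k>2$. $\square$

## 5 Conclusions

For a constant number of scenarios, excluding any fixed minor is enough to replace the ratio $k$ by an approximation scheme, for both the min-max and the min-max regret versions of min $s$-$t$ cut. Table 1 summarizes the results. Every entry applies to both versions.

| Graphs | Number of scenarios | Result | Assumption |
|---|---|---|---|
| excluding a fixed minor | constant | PTAS (Theorems 2, 3) | none |
| 2-apex | 2 | no FPTAS (Theorem 4) | *FPT* ≠ *W*[1] |
| all | 2 | no PTAS (Theorem 5, from [20]) | SSEH and $P\ne NP$ |
| series-parallel | non constant | no ratio $\log^{1-\varepsilon}k$ [13] | *NP* not in quasi-polynomial time |

Table 1: Approximability of the min-max (regret) versions of min $s$-$t$ cut with discrete scenarios

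Three questions remain open. The exponent in Theorem 1 is large, and Theorem 4 does not exclude a running time of the form $f(h,k,\varepsilon)\,n^{O(1)}$. We have not determined exactly which minor-closed classes admit an FPTAS; the graphs that become planar after deleting one vertex are a natural next case. Finally, our method needs an explicit short list of scenarios, and we do not know whether an excluded minor also helps for min-max regret with interval weights.

## References

[1] I. Abraham and C. Gavoille. Object location using path separators. In *Proc. of the 25th ACM Symposium on Principles of Distributed Computing*, 188–197, 2006.

[2] I. Abraham, C. Gavoille, A. Gupta, O. Neiman, and K. Talwar. Cops, robbers, and threatening skeletons: padded decomposition for minor-free graphs. *SIAM Journal on Computing*, 48(3):1120–1145, 2019.

[3] H. Aissi, C. Bazgan, and D. Vanderpooten. Complexity of the min-max (regret) versions of min cut problems. *Discrete Optimization*, 5(1):66–73, 2008.

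[4] N. Alon, P. Seymour, and R. Thomas. A separator theorem for nonplanar graphs. *Journal of the American Mathematical Society*, 3(4):801–808, 1990.

[5] T. Andreae. On a pursuit game played on graphs for which a minor is excluded. *Journal of Combinatorial Theory, Series B*, 41(1):37–47, 1986.

[6] A. Armon and U. Zwick. Multicriteria global minimum cuts. *Algorithmica*, 46:15–26, 2006.

[7] S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 8:121–164, 2012.

[8] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180, 1994.

[9] K. Chandrasekaran, C. Chekuri, and W. Zhu. Multiobjective hypergraph min-cut in quasi-polynomial time. arXiv:2609.04389, 2026.

[10] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

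[11] K. Fox, P. N. Klein, and S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. In *Proc. of the 47th ACM Symposium on Theory of Computing*, 841–850, 2015.

[12] D. R. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47(1):46–76, 2000.

[13] A. Kasperski and P. Zieliński. On the approximability of minmax (regret) network optimization problems. *Information Processing Letters*, 109(5):262–266, 2009.

[14] P. Klein, S. A. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *Proc. of the 25th ACM Symposium on Theory of Computing*, 682–690, 1993.

[15] P. Kouvelis and G. Yu. *Robust Discrete Optimization and its Applications*. Kluwer Academic Publishers, 1997.

[16] D. Marx. On the optimality of planar and geometric approximation schemes. In *Proc. of the 48th IEEE Symposium on Foundations of Computer Science*, 338–348, 2007.

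[17] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proc. of the 41st IEEE Symposium on Foundations of Computer Science*, 86–92, 2000.

[18] C. A. Phillips. The network inhibition problem. In *Proc. of the 25th ACM Symposium on Theory of Computing*, 776–785, 1993.

[19] P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

[20] P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. In *Proc. of the 27th IEEE Conference on Computational Complexity*, 64–73, 2012.

[21] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 51(6):993–1024, 2004.
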